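# The Capacity of Trust Systems under Worst-Case Unfair Rating Attacks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much can a trust system learn when its advisors collude against it? We study a market with $M\to\infty$ sellers and $N$ advisors, each honest with a known probability $p$. Honest advisors rate $k$ random sellers. Dishonest advisors know the whole market and choose both their targets and their ratings. The buyer has a bounded number of direct experiences. For fixed $p,k$ and $N/M\to\infty$, we determine exactly the information per seller that a trust model can guarantee. It depends on $p$ and $k$ only through $p^{1/k}$. For $k\ge2$ and $N=M^\tau$, with $\tau>1$ and $2\tau$ not an integer, we give a second formula, which polynomial-time trust models approach under every attack. Assuming that noisy planted constraints are pseudorandom, this formula is optimal for polynomial time, for all but countably many $p$. With binomial ratings and growing $k$, the two formulas equal $\log k+O(1)$ and $\frac12\log k+O(1)$.

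**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**Keywords:** Trust System; Collusion; Information Leakage; Capacity; Computational Hardness

## 1. INTRODUCTION

Wang, Muller, Irissappane, Zhang and Liu [22] proposed to measure an unfair rating attack by the information that still leaks through it. For one seller and $n+1$ possible ratings, they showed that independent attackers can stop all leakage exactly when the honesty probability is at most $1/(n+1)$. They left collusion open.

A trust system, however, has more to work with than the ratings of one seller. An advisor rates several sellers, so what is learned about one seller helps to judge the advice about the others. Models such as TRAVOS [19] and BLADE [14] rely on this. The basic robustness question therefore concerns a whole market: *what accuracy can the best trust model guarantee against the worst attack?* We call this quantity the capacity. The efficient capacity is the same quantity for polynomial-time trust models.

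We answer the question for large markets in which honest advisors meet $k$ random sellers, attackers are fully informed, and the buyer has boundedly many direct experiences. The answer is a sequence $C_2(p)\le\dots\le C_k(p)$ of minimal leakages, whose definitions do not involve the size of the market. Our contributions are:

1) If $N/M\to\infty$, the capacity is $C_k(p)$. It obeys a *root law*: $k$ ratings per advisor at honesty $p$ are worth exactly as much as one rating per advisor at honesty $p^{1/k}$.

2) For $2\le d\le k$, polynomial-time trust models approach $C_d(p)$ once $N\ge M^{d/2+\gamma}$ for some $\gamma>0$. For even $d$ it is enough that $N/M^{d/2}\to\infty$.

3) Under a pseudorandomness hypothesis, if $d<k$ and $N\le M^{(d+1)/2-\gamma}$, no polynomial-time trust model guarantees more than the right limit $C_d(p+)$. This is the only conditional bound.

4) The two capacities can be far apart. For noiseless ratings with $n+1$ values, $C_k(p)>0$ exactly when $p>(n+1)^{-k}$. If $k\equiv1\pmod{n+1}$, then $C_2(p)>0$ exactly when $p>1/(kn+1)$. For binomial ratings and fixed $n,p,d$, we have $C_k(p)=\log k+O(1)$ but $C_d(p)=\frac12\log k+O(1)$.

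These are asymptotic limits. The constants in our trust model are far too large for deployment.

## 2. RELATED WORK

The approach of [22] has been extended to colluding attackers [23] and to subjective advisors [24]. Those works measure the strength of attacks. We ask what one trust model can guarantee for a whole market without knowing the attack.

The closest results come from crowdsourcing. Steinhardt, Valiant and Charikar [18] select good items despite a dishonest majority, using as many workers as items and a workload polynomial in $1/p$. Meister and Valiant [12] consider binary items observed with noise rate $\delta$. They recover almost all items from a bounded number of verified ones when $p>(2-2\delta)^{-k}$, using a pool of more than $M^k$ evaluators. The exponential threshold is thus theirs in the binary case. We obtain the exact information at every $p$, for general observation models, whenever $N/M\to\infty$, and against attackers who choose their targets. We also address what polynomial time achieves with fewer than $M^k$ advisors.

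For random constraint satisfaction problems, it is well known that $d$-wise independence governs how many constraints the known efficient methods need [1, 5, 7, 11]. Guruswami et al. [10] allow adversarial constraint scopes. Here most constraints may be entirely adversarial, and the question is how much partial information survives.

We borrow several techniques: sparse regularity [6], with a bounded potential as in Scott [16]; the minimax proof of the dense model theorem [8, 15]; Grothendieck's inequality for sparse graphs [9]; and the Cauchy–Schwarz argument for tensors of odd order [1, 3].

## 3. PRELIMINARIES

Logarithms are natural. We write $|\nu|$ for the mass of a measure, and $D(\mu\|\pi)$ for the Kullback–Leibler divergence. The divergence is weakly lower semicontinuous in $\mu$, and $\int\log f\,d\mu\le D(\mu\|\pi)$ for every probability density $f$ with respect to $\pi$. A *box* is a set $S_1\times\dots\times S_d\subseteq[M]^d$. We use three published results.

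**Fact 1** (Grothendieck's inequality, see [21]). For a real matrix $A$ and vectors of norm at most 1,
$$\sum A_{xy}\langle\alpha_x,\beta_y\rangle\le2\max_{a_x,b_y=\pm1}\sum A_{xy}a_xb_y.$$

**Fact 2** (Decoupling [21] and the matrix Khintchine inequality [20]). For independent uniform signs $\epsilon_a,\epsilon'_a$ and fixed $m\times m$ matrices,
$$\mathbf E\Big\|\sum_{a\ne b}\epsilon_a\epsilon_bX_{ab}\Big\|_{op}\le4\,\mathbf E\Big\|\sum_{a\ne b}\epsilon_a\epsilon'_bX_{ab}\Big\|_{op},\qquad \mathbf E\Big\|\sum_a\epsilon_aX_a\Big\|_{op}\le\sqrt{2\sigma^2\log 2m},$$
where $\sigma^2=\max(\|\sum X_aX_a^{\top}\|_{op},\|\sum X_a^{\top}X_a\|_{op})$.

**Fact 3** (Dense optimisation [2]). Fix $d,b,\delta>0$. Given an array on $[M]^d$ with entries of absolute value at most $b/M^d$, one can find in polynomial time a box whose absolute sum is within $\delta$ of the largest possible.

Our computational upper bound needs an assumption.

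**Hypothesis 1.** Fix $2\le d<k$, a distribution $\rho$ on a finite set $\Sigma$, and a strictly positive channel $W(y|x_1,\dots,x_k)$ with finitely many outputs. Suppose that, for independent inputs of law $\rho$, the output is independent of every set of $d$ inputs. Draw a secret $X\sim\rho^{\otimes M}$. A *planted sample* is a uniform tuple $\mathbf s$ of $k$ distinct indices, with a label $y\sim W(\cdot|X_{\mathbf s})$. In a *null sample*, $y$ is instead drawn independently from its marginal law. Then, for every $\gamma>0$, polynomial-size circuits distinguish $M^{(d+1)/2-\gamma}$ planted samples from as many null samples with advantage $o(1)$.

This is the conjecture of Feldman, Perkins and Vempala for noisy planted constraints [7, Conjecture 1.5 and the remark after it], strengthened to finite alphabets, circuits and vanishing advantage. Statistical-query and sum-of-squares lower bounds for closely related problems support it [7, 11].

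## 4. THE WORST CASE: MINIMISING LEAKAGE PER SELLER

We first define the market. We then construct the attacks, and finally a trust computation that matches them.

### 4.1 Market Model

A seller has an integrity $t$ in a compact metric space $\mathcal T$, with a prior $\pi$ of full support. An observation of this seller has law $B_t$ on a set $\mathcal O$ of $q$ values. The map $t\mapsto B_t$ is continuous and injective. Bold letters denote $k$-tuples, and $B_{\mathbf t}(\mathbf r)=\prod_iB_{t_i}(r_i)$.

There are $M$ sellers, with independent integrities $T_s\sim\pi$, and $N=N(M)$ advisors. Independently, each advisor meets a uniform tuple of $k$ distinct sellers, observes each once, and is honest with probability $p\in(0,1)$. A recommendation is a pair $(\mathbf s,\mathbf r)\in[M]^k\times\mathcal O^k$. An honest advisor submits its own tuple and observations. An *attack* chooses all other recommendations, knowing all integrities, tuples and observations, and who is honest. The parameters $\pi,B,p,k$ are fixed and known.

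**Definition 1** (Capacity). A *trust model* reads the recommendations and then makes at most $v$ fresh observations of sellers of its choice. It may be randomised. For each seller $s$ it outputs an opinion $f_s$, from a finite menu of probability densities with respect to $\pi$ that are bounded away from $0$ and $\infty$. The menu and $v$ are arbitrary, but do not depend on $M$. The model *guarantees*
$$\liminf_{M\to\infty}\ \inf_{\text{attacks}}\ \mathbf E\,\frac1M\sum_s\log f_s(T_s).$$
The *capacity* is the supremum of this value over trust models. The *efficient capacity* is the supremum over polynomial-time trust models.

The expectation, which we call the *score*, is the reduction in cross entropy relative to the prior. Cross entropy is also the measure of accuracy in [22].

A *belief* is a probability measure on $\mathcal T$. A *profile* $\Lambda$ is a distribution over beliefs with mean $\pi$. It describes what the attackers concede about a seller, and its information leakage is
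$$\mathrm{Leak}(\Lambda)=\mathbf E_{\mu\sim\Lambda}D(\mu\|\pi).$$
To concede nothing further, the attackers must bury the honest recommendations under their own. The next definition counts how many this takes. We identify a tuple of beliefs $\boldsymbol\mu$ with its product measure.

**Definition 2** (Cost of hiding). Let $1\le d\le k$. A measure $\nu$ on $\mathcal T^k$ is *$d$-flat over $\boldsymbol\mu$* if its marginal on every set $I$ of $d$ coordinates is $|\nu|\bigotimes_{i\in I}\mu_i$. Put
$$\kappa_d(\boldsymbol\mu)=\sum_{\mathbf r\in\mathcal O^k}\min\big\{|\nu|:\ \nu\text{ is }d\text{-flat over }\boldsymbol\mu,\ \ \nu(d\mathbf t)\ge B_{\mathbf t}(\mathbf r)\,\boldsymbol\mu(d\mathbf t)\big\},$$
$$\mathrm{Cost}_d(\Lambda)=\int\kappa_d\,d\Lambda^{\otimes k},\qquad C_d(p)=\min\{\mathrm{Leak}(\Lambda):\mathrm{Cost}_d(\Lambda)\le1/p\}.$$

Taking $\nu=\boldsymbol\mu$ gives $\kappa_d\le q^k$. Flatness and domination pass to weak limits. By compactness, $\kappa_d$ and $\mathrm{Cost}_d$ are therefore lower semicontinuous, and the minima are attained. The value $C_d(p)$ is nondecreasing in $d$ and $p$, and
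$$C_d(p+)=\inf\{\mathrm{Leak}(\Lambda):\mathrm{Cost}_d(\Lambda)<1/p\}.$$

Let $\mathrm{Sh}(\mu)=\sum_o\max_{t\in\operatorname{supp}\mu}B_t(o)$ be the Shtarkov sum [17], and let
$$\Gamma(x)=\inf\{\mathrm{Leak}(\Lambda):\mathbf E_{\mu\sim\Lambda}\mathrm{Sh}(\mu)\le x\}.$$

**Proposition 1.** $C_k(p)=\Gamma(p^{-1/k})$, and this is finite and continuous in $p\in(0,1)$.

*Proof.* A $k$-flat measure is a multiple of $\boldsymbol\mu$. Hence $\kappa_k(\boldsymbol\mu)=\prod_i\mathrm{Sh}(\mu_i)$ and $\mathrm{Cost}_k(\Lambda)=(\mathbf E\,\mathrm{Sh}(\mu))^k$. Mixing profiles shows that $\Gamma$ is convex. Conditioning $\pi$ on a sufficiently fine finite partition shows that $\Gamma(x)<\infty$ for $x>1$. So $\Gamma$ is continuous on $(1,\infty)$. □

### 4.2 Advisors Hiding Information from Every Buyer

We call the parts of a finite partition of $\mathcal T$ *bins*, and discard bins of prior measure zero. A *step belief* is a mixture of the measures $\pi(\cdot|P)$ over bins $P$.

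**Lemma 1.** Let $\mathrm{Cost}_d(\Lambda)<1/p$, $\mathrm{Leak}(\Lambda)<\infty$ and $\varepsilon>0$. There are bins, finitely many step beliefs $\mu_u$ with probabilities $\lambda_u$, and positive functions $w_{\mathbf u,\mathbf r}$ that are constant on products of bins, such that:

1. $\sum\lambda_u\mu_u=\pi$, and $\ell:=\sum\lambda_uD(\mu_u\|\pi)\le\mathrm{Leak}(\Lambda)+\varepsilon$;
2. $w_{\mathbf u,\mathbf r}(\mathbf t)\ge B_{\mathbf t}(\mathbf r)$, and $w_{\mathbf u,\mathbf r}\,\boldsymbol\mu_{\mathbf u}$ is $d$-flat over $\boldsymbol\mu_{\mathbf u}$;
3. $\sum_{\mathbf u,\mathbf r}\lambda_{u_1}\cdots\lambda_{u_k}\int w_{\mathbf u,\mathbf r}\,d\boldsymbol\mu_{\mathbf u}<1/p$.

*Proof.* Choose bins so that each $B_{\mathbf t}(\mathbf r)$ varies by at most $\theta$ on each product of bins $\mathbf P$. Given $\boldsymbol\mu$ and minimisers $\nu_{\mathbf r}$, replace each $\mu_i$ by the step belief with the same bin masses. On $\mathbf P$, put $w=\nu_{\mathbf r}(\mathbf P)/\boldsymbol\mu(\mathbf P)+\theta$. If $\boldsymbol\mu(\mathbf P)=0$, flatness gives $\nu_{\mathbf r}(\mathbf P)=0$, and we put $w=1$. This yields property 2, adds $q^k\theta$ to the cost, and does not increase any divergence.

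Draw $j$ independent beliefs from $\Lambda$, and apply this construction to every $k$-tuple of them. Fix $\theta'>0$. By the law of large numbers, for large $j$ there is a draw whose average divergence and average $\kappa_d$ are within $\theta$ of their means under $\Lambda$, and whose mean step belief $\bar\mu$ satisfies $(1-\theta')\bar\mu\le\pi$.

Give each drawn belief probability $(1-\theta')/j$. Give probability $\theta'$ to the step belief $(\pi-(1-\theta')\bar\mu)/\theta'$, and use $w=1$ for tuples containing it. This adds at most $\theta'\max_P\log(1/\pi(P))$ to the leakage and $k\theta'q^k$ to the cost. It remains to take $\theta$ small, and then $\theta'$ small. □

**Definition 3** (Flattening attack). The attackers draw labels $U_s$ so that the pairs $(U_s,T_s)$ are independent, $U_s\sim\lambda$, and $T_s\sim\mu_u$ given $U_s=u$. Let $Z$ be the average of $\sum_{\mathbf r}w_{U_{\mathbf s},\mathbf r}(T_{\mathbf s})$ over tuples $\mathbf s$ of distinct sellers. With $\mathrm{unif}$ the uniform law on these tuples, put
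$$Q(\mathbf s,\mathbf r)=\mathrm{unif}(\mathbf s)\,w_{U_{\mathbf s},\mathbf r}(T_{\mathbf s})/Z,\qquad Q_0(\mathbf s,\mathbf r)=\mathrm{unif}(\mathbf s)\,B_{T_{\mathbf s}}(\mathbf r).$$
If $Z\le1/p$, then $Q\ge pQ_0$, and each attacker samples independently from $(Q-pQ_0)/(1-p)$. Otherwise the attackers report truthfully.

By property 3 and the law of large numbers, $Z\le1/p$ with probability $1-o(1)$. Since the menu is finite and bounded, we change the score by only $o(1)$ if we assume that, given $(T,U)$, the recommendations are always independent samples from $Q$. We do so below.

**Theorem 1.** For every $N(M)$, the capacity is at most $C_k(p)$.

*Proof.* Use the flattening attack with $d=k$. Each $w_{\mathbf u,\mathbf r}$ is constant $\boldsymbol\mu_{\mathbf u}$-almost everywhere, so $Q$ depends only on $U$. Let $Y$ be everything the buyer sees. Because the $T_s$ are independent, the mutual informations satisfy
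$$\sum_s\mathbf E\log f_s(T_s)\le\sum_sI(T_s;Y)\le I(T;Y)\le M\ell+v\log q.$$
So the capacity is at most $C_k(p+)$, which equals $C_k(p)$ by Proposition 1. □

### 4.3 Advisors Hiding Information from Efficient Buyers

For $d<k$, the flattening attack may leak more than $U$. However, the excess shows only in correlations among more than $d$ sellers.

**Theorem 2.** Assume Hypothesis 1. If $2\le d<k$ and $N\le M^{(d+1)/2-\gamma}$ for some $\gamma\in(0,1)$, then the efficient capacity is at most $C_d(p+)$.

*Proof.* Suppose that a polynomial-time trust model guarantees more than $\ell$, for some data from Lemma 1. We construct a distinguisher.

Let a symbol $x\in\Sigma$ list one bin $x^u$ for each label $u$. Under $\rho$ these bins are independent, and $x^u$ has the bin probabilities of $\mu_u$. Draw $X_s\sim\rho$ and $U_s\sim\lambda$ independently, and then draw $T_s\sim\pi(\cdot|X_s^{U_s})$. This gives $(T,U)$ the correct law, and $Q$ depends only on $(X,U)$. For a menu item $f$ and a label $u$, the function
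$$\varphi_{f,u}(x)=\int\log f\,d\pi(\cdot|x^u)-\int\log f\,d\mu_u$$
has mean zero under $\rho$.

Condition on $X$, $U$, the recommendations and the model's coins. The output is then one of at most $q^v$ lists, one for each string of answers to the direct observations, and the $T_s$ are still independent. Use Chebyshev's inequality and $\int\log f\,d\mu_u\le D(\mu_u\|\pi)$. With probability $1-o(1)$, every list satisfies
$$\frac1M\sum_s\log f_s(T_s)\le\ell+o(1)+\frac1M\sum_s\varphi_{f_s,U_s}(X_s).$$
All terms are bounded, and there are finitely many answer strings and pairs $(f,u)$. So we can fix one answer string, one pair $(f,u)$ and $\delta>0$ with the following property for infinitely many $M$. For $\varphi=\varphi_{f,u}$ and $S=\{s:f_s=f,\ U_s=u\}$,
$$\Pr\Big[\frac1M\sum_{s\in S}\varphi(X_s)\ge\delta\Big]\ge\delta.\tag{1}$$
The set $S$ is computable in polynomial time from $U$ and the recommendations.

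Define a channel $W$ that outputs

- $(\mathbf u,\mathbf r)$ with probability $c\,w_{\mathbf u,\mathbf r}(x_1^{u_1},\dots,x_k^{u_k})$;
- $\pm1$ with probability $\big(1\pm c\prod_i\varphi(x_i)\big)/4$;
- a blank with the remaining probability.

For small $c>0$ this channel is strictly positive. Its output is independent of any $d$ inputs, by flatness and because $d<k$.

The distinguisher takes $\lfloor M^{(d+1)/2-\gamma/2}\rfloor$ samples and draws $U$ itself. From the first half, it keeps $(\mathbf s,\mathbf r)$ whenever the label is $(\mathbf u,\mathbf r)$ with $\mathbf u=U_{\mathbf s}$. A planted sample is kept with probability $cZ\ge c$, and the kept samples are independent with law $Q$. With probability $1-o(1)$ there are at least $N$ of them, and the distinguisher computes $S$ from the first $N$. If there are fewer, it takes $S=\emptyset$.

On the second half it averages $y\,\mathbf 1\{\mathbf s\in S^k\}$, counting labels other than $\pm1$ as zero. Given the secret and $S$, this statistic has variance $o(1)$. Its mean is zero for null samples, and
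$$\frac c2\Big(\frac1M\sum_{s\in S}\varphi(X_s)\Big)^k+O(1/M)$$
for planted samples. By (1), comparing it with $c\delta^k/4$ gives advantage at least $\delta-o(1)$ for infinitely many $M$. This contradicts Hypothesis 1. □

### 4.4 The Induced Trust Computation

The trust model splits the sellers into groups until the recommendations show no further structure among any $d$ sellers. It then calibrates one opinion per group by direct observation. We will see that, whatever the attack, the resulting opinions approximate a profile of cost at most $1/p$.

For $2\le d\le k$, call the market *$d$-rich* if $d$ is even and $N/M^{d/2}\to\infty$, or if $d$ is odd and $N\ge M^{d/2+\gamma}$ for some $\gamma>0$.

We need a computable norm that dominates sums over boxes. Let $h=\lfloor d/2\rfloor$, $x,y\in[M]^h$ and $z\in[M]$. All vectors below are Euclidean, of any dimension, with norm at most 1. For even $d$, let $\mathcal F$ consist of the functions $f(x,y)=\langle\alpha_x,\beta_y\rangle$. For odd $d$, let it consist of the functions
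$$f(x,y,z)=\langle\xi_{xy},\zeta_z\rangle,\quad\text{where }\langle\xi_{xy},\xi_{x'y'}\rangle=\langle\alpha_{xx'},\beta_{yy'}\rangle\text{ for some vectors }\alpha,\beta.$$
The class $\mathcal F$ is compact, symmetric and bounded by 1, and it contains the indicators of boxes. Direct sums show that it is convex. Tensor products show that it is closed under pointwise products.

For an array $A$ on $[M]^d$, put $\|A\|=\max_{f\in\mathcal F}\langle A,f\rangle$. This is the value of a semidefinite program of polynomial size. Let $J$ be the uniform distribution on $[M]^d$, and $\hat J$ the empirical distribution of $N$ independent samples from $J$.

**Lemma 2.** In a $d$-rich market, $\mathbf E\|\hat J-J\|\to0$.

*Proof.* For even $d$, apply Fact 1, Hoeffding's inequality, and a union bound over the $4^{M^h}$ choices of signs.

Let $d$ be odd. Averaging over subsamples and using convexity, we may assume $N=\lfloor M^{h+1/2+\gamma}\rfloor$ with $\gamma<1/4$. Denote the samples by $(x_a,y_a,z_a)$. By symmetrisation, it suffices to show that $\mathbf E\max_f\sum_a\epsilon_af(x_a,y_a,z_a)=o(N)$. Cauchy–Schwarz gives
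$$\Big(\sum_a\epsilon_af(x_a,y_a,z_a)\Big)^2\le M\sum_z\Big|\sum_{a:z_a=z}\epsilon_a\xi_{x_ay_a}\Big|^2\le M\big(N+M^{2h}\|X\|_{op}\big).\tag{2}$$
Here the matrix $X$ receives a term $\epsilon_a\epsilon_b$ in row $(x_a,x_b)$ and column $(y_a,y_b)$ for each $a\ne b$ with $z_a=z_b$.

Put $b_0=4h+8$ and $m=\lceil10M^{2\gamma}\rceil$. The probability that some pair $(x,z)$ occurs at least $b_0$ times is at most $M^{h+1}(N/M^{h+1})^{b_0}=o(1)$. For fixed $(x,x')$, the probability that $m$ different values of $z$ contribute to that row is at most $\binom Mm(N/M^{h+1})^{2m}\le0.3^m$. The same bounds hold for $y$. So, outside an event of probability $o(1)$, every row and column of $X$ receives at most $b_0^2m$ terms.

Decouple $X$ into $\sum_a\epsilon_aX_a$, where $X_a$ collects the terms $\epsilon'_b$ paired with $a$. Each $X_a$ has at most $b_0$ terms per column. By Cauchy–Schwarz, $X_aX_a^\top$ is at most $b_0$ times the diagonal matrix that counts the terms in each row of $X_a$. The same holds for the transpose. Thus $\sigma^2\le b_0^3m$, and Fact 2 gives $\mathbf E_\epsilon\|X\|_{op}=O(M^\gamma\sqrt{\log M})$. The right side of (2) therefore has expectation $o(N^2)$ over the signs. On the exceptional event, the sum is at most $N$. □

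**Lemma 3.** There is a function $\psi$, independent of $M$, with $\psi(\delta)\to0$ as $\delta\to0$, such that the following holds. If $0\le A\le\hat J$, then some $G$ with $0\le G\le J$ satisfies $\|A-G\|\le\psi(\|\hat J-J\|)$.

*Proof.* By the minimax theorem,
$$\min_G\|A-G\|=\max_{f\in\mathcal F}\big(\langle A,f\rangle-\langle J,f_+\rangle\big)\le\max_{f\in\mathcal F}\langle\hat J-J,f_+\rangle.$$
Approximate the positive part on $[-1,1]$ within $\theta$ by a polynomial. Since all powers of $f$ lie in $\mathcal F$, the right side is at most $2\theta+c_\theta\|\hat J-J\|$. Take the infimum over $\theta$. □

Now give the advisors weights $\omega_a\in[0,1]$, and let $U$ partition the sellers into nonempty groups. Advisor $a$, with recommendation $(\mathbf s_a,\mathbf r_a)$, belongs to the *cell* $(U(\mathbf s_a),\mathbf r_a)$. For a cell $c=(\mathbf u,\mathbf r)$, define:

- $\mathrm{vol}(c)$, the fraction of tuples $\mathbf s\in[M]^k$ with $U(\mathbf s)=\mathbf u$;
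- $A_c=\frac1N\sum_{a\in c}\omega_a\delta_{\mathbf s_a}$, and its density $x_c=|A_c|/\mathrm{vol}(c)$;
- $\bar A_c$, the same mass spread uniformly over those tuples.

A further subscript $I$ denotes the marginal on a set $I$ of $d$ coordinates. The *irregularity* $\mathrm{irr}(c)$ is the maximum of $|(A_{c,I}-\bar A_{c,I})(S)|$ over all $I$ and all boxes $S$. Given a bound $K$, a cell is *light* if $x_c\le K$.

**Lemma 4.** Fix $K\ge1$ and $\eta\in(0,1)$. There is a constant $L$ such that, in a $d$-rich market, a polynomial-time algorithm finds weights and at most $L$ groups with
$$\sum_{c\text{ light}}\mathrm{irr}(c)\le\eta,\qquad\frac1N\sum_{a\text{ honest}}(1-\omega_a)\le\eta.\tag{3}$$
This holds with probability $1-o(1)$, simultaneously for all attacks. Without a time bound, (3) can be achieved in every market, for every $1\le d\le k$.

*Proof.* Put $H=1+8q^{2k}e^K/\eta^2$ and $\theta=\eta/(3H)$. Start with one group and unit weights, and repeat three steps.

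*Clean.* Solve the following convex program to within $\theta$, where $A'$ is formed with weights $\omega'$:
$$\text{maximise}\quad\frac1N\sum_a\omega'_a-\theta b-\frac{16}\eta\sum_{c,I}\|A'_{c,I}-G_{c,I}\|$$
$$\text{subject to}\quad0\le\omega'\le\omega,\qquad0\le G_{c,I}\le bJ,\qquad0\le b\le2/\theta+1.$$
Replace $\omega$ by $\omega'$. The zero solution has value zero, so the solution found has $b\le2/\theta$ and $\sum\|A_{c,I}-G_{c,I}\|\le\eta/8$.

*Search.* For each light cell and each $I$, the entries of $G_{c,I}-\bar A_{c,I}$ have absolute value at most $\max(2/\theta,K)/M^d$. Apply Fact 3 with error $\eta/8$ divided by the number of cells. For each light cell, keep the box $S$, among those found, that maximises $\mathrm{dev}(c)=|(A_{c,I}-\bar A_{c,I})(S)|$. Summing over light cells,
$$\sum\mathrm{irr}(c)\le\sum\mathrm{dev}(c)+\eta/8+2\cdot\eta/8.$$

*Refine.* If $\sum\mathrm{dev}(c)\le\eta/2$, stop. Otherwise split the groups along all sides of the kept boxes.

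To bound the number of rounds, consider $\Phi=\sum_c\mathrm{vol}(c)e^{-x_c}\in[0,q^k]$. Cleaning cannot decrease $\Phi$. By convexity, splitting a cell cannot decrease it either. When a light cell $c$ splits into cells $c'$, we have
$$\mathrm{dev}(c)\le\sum_{c'}\mathrm{vol}(c')(x_c-x_{c'})_+.$$
Moreover, for $x\le K$,
$$e^{-y}\ge e^{-x}-e^{-x}(y-x)+\tfrac12e^{-K}(x-y)_+^2.$$
The linear terms cancel within each cell. By Cauchy–Schwarz, each refinement raises $\Phi$ by at least $e^{-K}\eta^2/(8q^k)$. So there are at most $H$ rounds, and the number of groups is bounded by a constant.

It remains to bound the honest weight removed. Let $\hat J_I$ be the empirical distribution of the coordinates $I$ of all $N$ true tuples. These tuples can be coupled with independent uniform tuples so that an expected fraction $O(1/M)$ differ. By Lemma 2, $\|\hat J_I-J\|\to0$ in probability, and this does not involve the attack.

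In any round, the honest weight removed from a cell has $I$-marginal at most $\hat J_I$. Modify the solution found as follows: restore this weight, add its approximation from Lemma 3 to $G_{c,I}$, and raise $b$ by 1. The result is feasible. The objective rises by at least the restored mass minus $\theta+o(1)$, and it cannot rise by more than $\theta$. So each round removes honest mass at most $2\theta+o(1)$, and the total is at most $\eta$ with probability $1-o(1)$.

Without a time bound, omit the cleaning and search all boxes. □

For each $m$, fix a partition $\mathcal P_m$ into bins of diameter at most $1/m$ whose boundaries have prior measure zero. For a group $u$, let $\mu_u$ be the step belief whose bin masses are the true frequencies of the bins in that group. Let $\Lambda_U$ be the law of $\mu_{U(s)}$ for a uniform seller $s$. We define $\mathrm{Leak}(\Lambda_U)$ as before, although the mean of $\Lambda_U$ is only close to $\pi$.

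**Lemma 5.** For every $\varepsilon>0$ there is an $m$ with the following property. Let $K=m$ and $\eta=1/(m|\mathcal P_m|^d)$, let $L$ be constant, and let $N/M\to\infty$. With probability $1-o(1)$, for every attack, any weights and at most $L$ groups that satisfy (3) have
$$\mathrm{Leak}(\Lambda_U)\ge C_d(p)-\varepsilon.$$

*Proof.* For each $m$, the following two events have probability $1-o(1)$.

(a) The bin frequencies of all sellers are within $1/m$ of those of $\pi$, in $\ell_1$.

(b) For every labelling $V$ of the sellers with $L|\mathcal P_m|$ labels, the measure $\frac1N\sum_{a\text{ honest}}\delta_{(V(\mathbf s_a),\mathbf r_a)}$ is within $1/m$, in $\ell_1$, of $p$ times the law of $(V(\mathbf s),\mathbf r)$. Here $\mathbf s$ is uniform on $[M]^k$ and $\mathbf r\sim B_{T_{\mathbf s}}$.

Event (b) follows from Hoeffding's inequality given $T$, since there are only $e^{O(M)}$ labellings.

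We claim that (a), (b) and (3) imply the conclusion for some $m$. Otherwise, for each $m\ge2$ choose a counterexample, and call its distribution of beliefs $\Lambda_m$. For each $\mathbf r$, define a measure on pairs $(\boldsymbol\mu,\mathbf t)$ by
$$\nu_{m,\mathbf r}=\frac1N\sum_{a\text{ in a light cell},\ \mathbf r_a=\mathbf r}\omega_a\,\delta_{(\boldsymbol\mu_{U(\mathbf s_a)},\,T_{\mathbf s_a})}.$$
By compactness, pass to a subsequence on which $\Lambda_m\to\Lambda$ and $\nu_{m,\mathbf r}\to\nu_{\mathbf r}$ weakly. Then $\sum_{\mathbf r}|\nu_{\mathbf r}|\le1$. By (a), $\Lambda$ is a profile. By lower semicontinuity, $\mathrm{Leak}(\Lambda)\le C_d(p)-\varepsilon$. We will show that $\mathrm{Cost}_d(\Lambda)\le1/p$, a contradiction. In the rest of the proof, $o(1)$ refers to $m\to\infty$.

*Domination.* The cells that are not light have total volume at most $1/m$. By (b), they contain at most $2N/m$ honest advisors. By (3), the weights remove honest mass at most $1/m$. Apply (b) with $V$ recording both the group and the bin. For continuous $g\ge0$, uniform continuity gives
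$$\int g\,d\nu_{m,\mathbf r}\ge p\iint g(\boldsymbol\mu,\mathbf t)B_{\mathbf t}(\mathbf r)\,\boldsymbol\mu(d\mathbf t)\,\Lambda_m^{\otimes k}(d\boldsymbol\mu)-o(1).$$
The inner integral is continuous in $\boldsymbol\mu$. Hence
$$\nu_{\mathbf r}(d\boldsymbol\mu,d\mathbf t)\ge p\,B_{\mathbf t}(\mathbf r)\,\boldsymbol\mu(d\mathbf t)\,\Lambda^{\otimes k}(d\boldsymbol\mu).\tag{4}$$

*Flatness.* Let $g(\boldsymbol\mu,\mathbf t_I)$ be continuous, with $|I|=d$. Up to an error $o(1)$, we may treat it as constant in $\mathbf t_I$ on products of bins. Each such product corresponds to a box of sellers. So replacing every light $A_c$ by $\bar A_c$ changes $\int g\,d\nu_{m,\mathbf r}$ by at most $\|g\|_\infty|\mathcal P_m|^d\eta+o(1)=o(1)$. Under the normalised measure $\bar A_c$, the sellers' bins are independent, with the probabilities given by the $\mu_{u_i}$. In the limit,
$$\int\Big(g(\boldsymbol\mu,\mathbf t_I)-\int g(\boldsymbol\mu,\mathbf t'_I)\,\boldsymbol\mu(d\mathbf t')\Big)\,d\nu_{\mathbf r}=0.\tag{5}$$

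*Cost.* Let $\sigma$ be the sum of $\Lambda^{\otimes k}$ and the $\boldsymbol\mu$-marginals of all the $\nu_{\mathbf r}$. Write $\Lambda^{\otimes k}=\beta(\boldsymbol\mu)\sigma$, and disintegrate $\nu_{\mathbf r}=\sigma(d\boldsymbol\mu)\,\nu_{\mathbf r}^{\boldsymbol\mu}(d\mathbf t)$. Apply (4) and (5) to a countable dense family of test functions. For $\sigma$-almost every $\boldsymbol\mu$, the measure $\nu_{\mathbf r}^{\boldsymbol\mu}$ is $d$-flat and dominates $p\beta(\boldsymbol\mu)B_{\mathbf t}(\mathbf r)\boldsymbol\mu(d\mathbf t)$. Therefore
$$\sum_{\mathbf r}|\nu_{\mathbf r}^{\boldsymbol\mu}|\ge p\,\beta(\boldsymbol\mu)\,\kappa_d(\boldsymbol\mu).$$
Integrating against $\sigma$ gives $1\ge p\,\mathrm{Cost}_d(\Lambda)$. □

**Theorem 3.** If $N/M\to\infty$, the capacity is at least $C_k(p)$. In a $d$-rich market, the efficient capacity is at least $C_d(p)$.

*Proof.* For the first claim, take $d=k$ and no time bound. Fix $\varepsilon$, and compute groups by Lemma 4 with the parameters of Lemma 5.

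In each group, sample $j$ sellers with replacement and observe each $j'$ times. Estimate each sampled seller's integrity by a $t$ for which $B_t$ is nearest to the observed frequencies. Let $\hat\mu_u$ be the step belief given by the bins of these estimates. For every seller in group $u$, output
$$f_s=(1-\varepsilon)\,d\hat\mu_u/d\pi+\varepsilon.$$
This uses at most $Ljj'$ observations and a finite menu.

Let $\mathrm{err}(t)$ be the probability that a seller of integrity $t$ is put in the wrong bin. Since $t\mapsto B_t$ has a continuous inverse and bin boundaries are null, $\int\mathrm{err}\,d\pi\to0$ as $j'\to\infty$. Under every attack,
$$\mathbf E\,\frac1M\sum_s\|\hat\mu_{U(s)}-\mu_{U(s)}\|_1\le\sqrt{|\mathcal P_m|/j}+2\int\mathrm{err}\,d\pi.$$
If $\hat\mu_u=\mu_u$ for all $u$, the average of $\log f_s(T_s)$ is at least $\mathrm{Leak}(\Lambda_U)+\log(1-\varepsilon)$. Also, $\log f_s$ is Lipschitz in $\hat\mu_u$, with a constant depending only on $\varepsilon$ and the bins. For large $j$ and $j'$, the model therefore guarantees at least $C_d(p)-2\varepsilon+\log(1-\varepsilon)$. Let $\varepsilon\to0$. □

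We can now state the main result.

**Theorem 4** (Capacity of a trust system).

1. If $N/M\to\infty$, the capacity equals $\Gamma(p^{-1/k})$.
2. Let $k\ge2$ and $N=\lceil M^\tau\rceil$, where $\tau>1$ and $2\tau$ is not an integer. Put $d=\min(k,\lfloor2\tau\rfloor)$. The efficient capacity is at least $C_d(p)$, with equality if $d=k$. If $d<k$ and Hypothesis 1 holds, it is at most $C_d(p+)$, and so equals $C_d(p)$ for all but countably many $p$.

*Proof.* Combine Proposition 1 with Theorems 1–3. A monotone function has at most countably many discontinuities. □

## 5. ROBUSTNESS ANALYSIS

We evaluate the formulas in two settings. They correspond to the two aims of the attackers in [22]: hiding observations and hiding integrity.

Let $B_\mu=\int B_t\,\mu(dt)$ and $\chi(\mu)=\sum_o\mathrm{Var}_{t\sim\mu}(B_t(o))/B_\mu(o)$, omitting terms with $B_\mu(o)=0$. Given $\boldsymbol\mu$, put $b(\mathbf r)=\prod_iB_{\mu_i}(r_i)$. When $b(\mathbf r)>0$, put
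$$\phi_i(t)=\frac{B_t(r_i)}{B_{\mu_i}(r_i)}-1,\qquad V_{\mathbf r}=\sum_i\max_{\operatorname{supp}\mu_i}\phi_i^2.$$
The first inequality below adapts Rao's bound for orthogonal arrays [13].

**Lemma 6.** For $2\le d\le k$, there is a constant $c_d$, depending only on $d$, such that
$$1+\sum_i\chi(\mu_i)\ \le\ \kappa_d(\boldsymbol\mu)\ \le\ 1+c_d\sum_{\mathbf r}b(\mathbf r)\big(V_{\mathbf r}^{1/2}+V_{\mathbf r}^d\big).$$

*Proof.* Terms with $b(\mathbf r)=0$ contribute nothing. Otherwise $B_{\mathbf t}(\mathbf r)=b(\mathbf r)F(1)$, where $F(z)=\prod_i(1+z\phi_i(t_i))$. Under $\boldsymbol\mu$, the $\phi_i$ are independent and centred.

For the lower bound, let $g=1+\sum\phi_i$ and $\sigma=\sum\int\phi_i^2\,d\mu_i$. For feasible $\nu$, flatness and Jensen's inequality give
$$|\nu|(1+\sigma)=\int g^2d\nu\ge b(\mathbf r)\int g^2F(1)\,d\boldsymbol\mu\ge b(\mathbf r)(1+\sigma)^2.$$
Divide by $1+\sigma$ and sum over $\mathbf r$.

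For the upper bound, write $V=V_{\mathbf r}$. If $V=0$, take $\nu=b(\mathbf r)\boldsymbol\mu$. Otherwise let $L_0,\dots,L_d$ be the Lagrange polynomials for the nodes $0,\dots,d$. With $\mathrm i=\sqrt{-1}$, put
$$Y=\operatorname{Re}\sum_{j=0}^dL_j(-\mathrm i\sqrt V)\,F(\mathrm ij/\sqrt V).$$
Interpolation is exact up to degree $d$. So $F(1)-Y$ is a linear combination of products of more than $d$ distinct $\phi_i$, and it has conditional mean zero given any $d$ coordinates.

We have $|F(\mathrm ij/\sqrt V)|\le e^{j^2/2}$, $F(0)=1$, $\sum_jL_j=1$, and $L_j(0)=0$ for $j\ge1$. Hence $|Y-1|\le\delta:=c_d(V^{1/2}+V^d)$. The measure $b(\mathbf r)(F(1)-Y+1+\delta)\boldsymbol\mu$ is therefore feasible, and its mass is $b(\mathbf r)(1+\delta)$. □

### 5.1 Noiseless Ratings

Let $T$ be uniform on $q=n+1\ge2$ values, and let every observation equal $T$. Write $\overline{\log}$ for the piecewise linear function that agrees with $\log$ at the positive integers.

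**Theorem 5.** In the noiseless setting,
$$C_k(p)=\log q-\overline{\log}\,\min(q,p^{-1/k}),$$
which is positive exactly when $p>(n+1)^{-k}$. For $k\ge2$, we have $C_2(p)>0$ if $p>1/(kn+1)$. If $k\equiv1\pmod q$, this condition is also necessary.

*Proof.* Here $\mathrm{Sh}(\mu)=|\operatorname{supp}\mu|$ and $D(\mu\|\pi)\ge\log q-\log|\operatorname{supp}\mu|$. Concavity of $\overline{\log}$ gives the lower bound on $C_k$. It is attained by uniform beliefs on uniformly random sets of two adjacent sizes.

The only profile with zero leakage is concentrated on $\pi$. So $C_2(p)=0$ exactly when $\kappa_2(\pi,\dots,\pi)\le1/p$. Since $\chi(\pi)=n$, Lemma 6 gives $\kappa_2(\pi,\dots,\pi)\ge kn+1$.

Now let $j=(k-1)/q$ be an integer, and let the honesty probability be $p_0=1/(kn+1)$. Let a dishonest advisor report $j$ uniformly chosen coordinates truthfully, and replace each other coordinate by an independent uniform wrong value. One given coordinate, and two given coordinates, are correct with respective probabilities
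$$p_0+(1-p_0)\frac jk=\frac1q,\qquad p_0+(1-p_0)\frac{j(j-1)}{k(k-1)}=\frac1{q^2}.$$
Thus $\mathbf r-\mathbf t\bmod q$ is pairwise uniform and independent of $\mathbf t$. The measures $\nu_{\mathbf r}(\mathbf t)=\Pr(\mathbf t,\mathbf r)/p_0$ are then feasible, with total mass $kn+1$. □

The last construction is a classical extremal pairwise independent distribution (see [4]). As an attack, it uses only the advisor's own observations. At $k=1$ it is the level strategy of [22], and both thresholds reduce to $1/(n+1)$.

For example, take binary ratings, $k=31$ and $N=M^{1.1}$. The capacity is positive as soon as $p>2^{-31}$. The efficient capacity is positive for $p>1/32$ and, under Hypothesis 1, is zero for $p<1/32$.

### 5.2 Binomial Ratings

Let $T$ be uniform on $[0,1]$, and let $B_t$ be the binomial law with $n\ge1$ trials.

**Theorem 6.** Fix $n$, $p$ and $d\ge2$. As $k\to\infty$,
$$C_k(p)=\log k+O(1),\qquad C_d(p)=\tfrac12\log k+O(1).$$

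*Proof.* Put $\varepsilon=p^{-1/k}-1=\Theta(1/k)$. If $\operatorname{supp}\mu$ has diameter $\delta$, then $D(\mu\|\pi)\ge-\log\delta$. Also $\mathrm{Sh}(\mu)\ge1+\delta$, because the total variation distance between $B_t$ and $B_{t'}$ is at least $|t-t'|$. Jensen's inequality gives $C_k(p)\ge\log(1/\varepsilon)$.

Since $\sum_o(\partial_tB_t(o))_+\le n$, a belief on an interval of length $\delta$ has Shtarkov sum at most $1+n\delta$. Conditioning on equal intervals gives $C_k(p)\le\log\lceil n/\varepsilon\rceil$.

For the lower bound on $C_d$, Lemma 6 shows that every feasible profile has $\mathbf E\chi(\mu)\le(1-p)/(pk)$. Cauchy–Schwarz, applied to the statistic $o/n\in[0,1]$, gives $\chi(\mu)\ge4\mathrm{Var}(\mu)$. The Gaussian maximum-entropy bound gives $D(\mu\|\pi)\ge-\frac12\log(18\mathrm{Var}(\mu))$. By Jensen's inequality, $C_d(p)\ge\frac12\log k-O(1)$.

For the upper bound, cut $[0,\frac12]$ at the points $i^2/(2j^2)$ for $0\le i\le j$, and cut $[\frac12,1]$ symmetrically. The profile that reveals the interval leaks at most $\log2j$.

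On the $i$-th interval of the left half, and for $o\ge1$, the function $B_t(o)$ has mean $\Omega((i/j)^{2o})$ and oscillation $O((i/j)^{2o}/i)$. For $o=0$, the mean is $\Omega(1)$ and the oscillation is $O(1/j)$. Hence, for $\mathbf r\sim b$, the variable $V_{\mathbf r}$ is a sum of $k$ independent nonnegative terms, each of size $O(1)$ and mean $O(1/j^2)$.

For $j^2\ge k$, expanding the power gives $\mathbf EV_{\mathbf r}^d=O(k/j^2)$. Lemma 6 then bounds the cost by $1+O(\sqrt k/j)$. This is at most $1/p$ when $j=\lceil c\sqrt k\rceil$ for a large constant $c$. □

So, under Hypothesis 1, for any fixed exponent $\tau>1$, the efficient capacity is asymptotically half the capacity as $k\to\infty$.

## 6. CONCLUSION AND FUTURE WORK

We determined the worst-case information per seller in a large market with random honest interactions, fully informed attackers and boundedly many direct experiences. Rating $k$ sellers turns honesty $p$ into honesty $p^{1/k}$. Polynomial-time trust models approach the level $C_d(p)$, where $d$ is set by the number of advisors. Under Hypothesis 1 they cannot pass its right limit. In that case information leakage alone overstates robustness, since an attack may leak information that no efficient buyer can use.

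Three questions remain. First, the number of groups in Lemma 4 has a tower-type bound, and Lemma 5 gives no explicit rate, so a practical trust model with the same guarantee is still needed. Second, we have not determined the capacity at a fixed finite ratio $N/M$. Third, our general attacks use the true integrities, and the capacity against attackers who know only their own noisy observations may be larger.

## 7. REFERENCES

[1] S. R. Allen, R. O'Donnell, and D. Witmer. How to refute a random CSP. In *FOCS*, 2015.

[2] S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58(1), 1999.

[3] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In *COLT*, 2016.

[4] I. Benjamini, O. Gurel-Gurevich, and R. Peled. On k-wise independent distributions and Boolean functions. arXiv:1201.3261, 2012.

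[5] S. O. Chan, T. d'Orsi, and J. Xu. Strongly refuting random CSP without literals. arXiv:2604.27336, 2026.

[6] A. Coja-Oghlan, C. Cooper, and A. Frieze. An efficient sparse regularity concept. *SIAM Journal on Discrete Mathematics*, 23(4), 2010.

[7] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. In *STOC*, 2015. Full version: arXiv:1311.4821.

[8] W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bulletin of the London Mathematical Society*, 42(4), 2010.

[9] O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*, 165, 2016.

[10] V. Guruswami, J.-T. Hsieh, P. K. Kothari, and P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. In *FOCS*, 2023.

[11] P. K. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. In *STOC*, 2017.

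[12] M. Meister and G. Valiant. A data prism: Semi-verified learning in the small-alpha regime. In *COLT*, 2018.

[13] C. R. Rao. Factorial experiments derivable from combinatorial arrangements of arrays. *Supplement to the Journal of the Royal Statistical Society*, 9(1), 1947.

[14] K. Regan, P. Poupart, and R. Cohen. Bayesian reputation modeling in e-marketplaces sensitive to subjectivity, deception and change. In *AAAI*, 2006.

[15] O. Reingold, L. Trevisan, M. Tulsiani, and S. Vadhan. Dense subsets of pseudorandom sets. In *FOCS*, 2008.

[16] A. Scott. Szemerédi's regularity lemma for matrices and sparse graphs. *Combinatorics, Probability and Computing*, 20(3), 2011.

[17] Y. M. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23(3), 1987.

[18] J. Steinhardt, G. Valiant, and M. Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. In *NIPS*, 2016.

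[19] W. T. L. Teacy, J. Patel, N. R. Jennings, and M. Luck. TRAVOS: Trust and reputation in the context of inaccurate information sources. *Autonomous Agents and Multi-Agent Systems*, 12(2), 2006.

[20] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2), 2015.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] D. Wang, T. Muller, A. A. Irissappane, J. Zhang, and Y. Liu. Using information theory to improve the robustness of trust systems. In *AAMAS*, 2015.

[23] D. Wang, T. Muller, J. Zhang, and Y. Liu. Quantifying robustness of trust systems against collusive unfair rating attacks using information theory. In *IJCAI*, 2015.

[24] D. Wang, T. Muller, J. Zhang, and Y. Liu. Information theoretical analysis of unfair rating attacks under subjectivity. *IEEE Transactions on Information Forensics and Security*, 15, 2020.
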